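# A Sharp Dichotomy for the Sensitivity of Attitude Synchronization in Networks with Switching Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira, Boskos and Dimarogonas proved that unit vectors starting in a cone of half-angle $\alpha<\pi/2$ converge to a common vector. Their theorem covers all positive distance-dependent weights and all strongly connected switching digraphs with an average dwell time. We determine when it can be strengthened by a network-independent estimate of how the limit depends on the initial state.

We consider $\mathbb S^n$ with $n\ge2$ and a $C^1$ weight $w$ shared by all edges, and take the worst case over all such networks, of any size. For every weight, initial errors of size $\delta\le2\alpha$ can displace the limit by $2\arctan(\sin(\delta/2)/\cos\alpha)$. If $w(\theta)$ is nondecreasing and $w(\theta)\cos^2(\theta/2)$ is nonincreasing, this is the exact worst case. For every other weight, there is an $\alpha<\pi/2$ for which the worst-case displacement does not even tend to zero with $\delta$.

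In balls of radius below $\pi/2$ in $\mathbb{SO}(3)$, we show that the quaternion, axis-angle and modified Rodrigues laws have the least worst-case sensitivity among all such weights. Finally, given any modulus of continuity, we construct one network of 25 unit vectors, with smooth edge-dependent weights vanishing at synchronization, whose limit violates it.

## I. Introduction

Attitude synchronization allows satellites and other vehicles to agree on an orientation without sharing a reference frame. In a leaderless network the final orientation is not prescribed. It is determined by the initial attitudes, and it can be predicted only if small errors in those attitudes have a small effect on it.

Convergence under switching topology is established in [1]–[4]. In [1], complete synchronization in $\mathbb{SO}(3)$ and incomplete synchronization in $\mathbb S^2$ are reduced to one system of unit vectors. That system converges to a constant vector from any open hemisphere, for all continuous weights that are positive away from zero. In [4], the connectivity requirement is weakened for Lipschitz weights. Initial states outside a hemisphere are treated in [5] for undirected graphs, and obstructions for directed graphs are given in [6].

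Less is known about the limit. In [7], it is located in the convex hull of the initial states and is observed to differ from their Fréchet mean. Stability with respect to initial data, uniformly in time, has been studied for Kuramoto-type models with constant symmetric coupling and sufficiently concentrated data; see [8]. A butterfly effect for a gossip model on the whole circle is described in [9]. We are not aware of an earlier characterization of the weights for which the limit is stable uniformly over networks.

In this paper we give that characterization on $\mathbb S^n$, $n\ge2$, for $C^1$ weights (Theorem 9). Let $F(\theta)=w(\theta)\sin\theta$ be the speed that a neighbor at distance $\theta$ imposes on an agent. There are only two cases.

- If the logarithmic derivative of $F$ lies between those of $\sin\theta$ and $\tan(\theta/2)$, then no network is more sensitive than a pair of agents. We compute this sensitivity exactly.
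- Otherwise, in some cone strictly inside the hemisphere, arbitrarily small initial errors displace the limit by a fixed angle. The network that does this is directed and depends on the size of the error.

Both nonconstant weights used in the simulations of [1] belong to the second case. We also obtain optimal laws on $\mathbb{SO}(3)$ (Theorem 11). For weights vanishing at zero, we show that the limit of a single network can have an arbitrarily bad modulus of continuity (Theorem 13).

Several ideas come from elsewhere. The two-point function behind our upper bound is that of Jäger and Kaul's maximum principle for harmonic maps into a hemisphere [10], and we use it in the manner of contraction analysis [11]. The passage from stability to an invariant family of sets resembles the construction of norms for bounded matrix semigroups [12]. Positive maps on matrices, used in Appendix B, were applied to consensus in [13]. The main new step is a rigidity theorem: on a full hemisphere, the only invariant family that can arise is that of the hyperbolic metric.

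Section II fixes notation, and Section III states the rigidity theorem. Section IV describes the networks and poses the problem, which is solved in Section V. Section VI contains the examples.

## II. Notation

Throughout, $n\ge2$ and $\mathbb S^n$ is the unit sphere of $\mathbb R^{n+1}$. For $x,y\in\mathbb S^n$, let $\theta(x,y)=\arccos\langle x,y\rangle$ and $\Pi(x)=I-xx^T$. The tangent space at $x$ is $x^\perp$. For $a,b\in(\mathbb S^n)^N$, let $\Theta(a,b)=\max_i\theta(a_i,b_i)$.

We fix $v\in\mathbb S^n$ and define the height, the open hemisphere and the closed cones by
$$h(x)=\langle v,x\rangle,\qquad U=\{x\in\mathbb S^n:h(x)>0\},\qquad C_\alpha=\{x\in\mathbb S^n:h(x)\ge\cos\alpha\},$$
where always $0<\alpha<\pi/2$. Limits of compact sets are taken in the Hausdorff distance. Every sequence of nonempty compact subsets of a compact metric space has a convergent subsequence.

## III. Preliminaries

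We begin with two agents, one of which moves toward the other.

**Definition 1.** A *weight* is a $C^1$ function $w:[0,\pi)\to[0,\infty)$ that is positive on $(0,\pi)$. We write
$$F(\theta)=w(\theta)\sin\theta,\qquad f(x,y)=w(\theta(x,y))\,\Pi(x)y .$$
The weight satisfies *condition* (W) if, for all $\theta\in(0,\pi)$,
$$w(\theta)\cos\theta\le F'(\theta)\le w(\theta).\tag{W}$$

Condition (W) reads $0\le w'\le w\tan(\theta/2)$. Equivalently, $w=F/\sin\theta$ is nondecreasing and $2w\cos^2(\theta/2)=F/\tan(\theta/2)$ is nonincreasing.

The map $f$ is $C^1$ on $U\times U$. This includes the diagonal, because $w\circ\theta$ is locally Lipschitz and $\Pi(x)y$ vanishes there.

Let $\phi_t(x,y)$ solve $\dot z=f(z,y)$ with $z(0)=x$; we say that $x$ *pursues* $y$. The map $\phi_t$ is $C^1$. The point $z$ moves along the arc from $x$ to $y$, and its distance to $y$ obeys $\dot\theta=-F(\theta)$. It therefore visits every interior point of the arc and tends to $y$.

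For $x\ne y$, let $e$ and $e'$ be the unit tangents of this oriented arc at $x$ and at $y$. We split $\xi\in x^\perp$ and $\eta\in y^\perp$ as $\xi=\xi^\parallel e+\xi^\perp$ and $\eta=\eta^\parallel e'+\eta^\perp$, with $\xi^\perp,\eta^\perp$ orthogonal to both $x$ and $y$. Vectors at other points of the arc are split in the same way.

**Proposition 1.** *Let $x,y\in U$ and $\theta=\theta(x,y)>0$. Then*
$$\Pi(x)\,df(x,y)(\xi,\eta)=F'(\theta)(\eta^\parallel-\xi^\parallel)e+w(\theta)(\eta^\perp-\cos\theta\,\xi^\perp).\tag{1}$$
*If $\theta_1=\theta(\phi_t(x,y),y)$ and $\zeta=d\phi_t(x,y)(\xi,\eta)$, then*
$$\zeta^\parallel=\eta^\parallel+\frac{F(\theta_1)}{F(\theta)}(\xi^\parallel-\eta^\parallel),\qquad
\zeta^\perp=\frac{\sin\theta_1}{\sin\theta}\,\xi^\perp+\frac{\sin(\theta-\theta_1)}{\sin\theta}\,\eta^\perp.\tag{2}$$

*Proof.* Differentiate $f=w(\theta)(y-\cos\theta\,x)$. The identities $d\theta(\xi,\eta)=\eta^\parallel-\xi^\parallel$, $y-\cos\theta\,x=\sin\theta\,e$ and $\Pi(x)e'=\cos\theta\,e$ give (1).

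Along the pursuit, the derivative of the unit tangent is parallel to $z$, and hence orthogonal to $\zeta$. Thus (1) yields
$$\dot\zeta^\parallel=F'(\theta_1)(\eta^\parallel-\zeta^\parallel),\qquad \dot\zeta^\perp=w(\theta_1)(\eta^\perp-\cos\theta_1\,\zeta^\perp).\tag{3}$$
Since $\dot\theta_1=-F(\theta_1)$, the expressions in (2) solve (3) with the required initial values. ∎

**Definition 2.** A set $K\subset\{(x,\xi):x\in U,\ \xi\in x^\perp\}$ is *pursuit invariant* if
$$(x,\xi),(y,\eta)\in K,\ t\ge0\quad\Longrightarrow\quad\big(\phi_t(x,y),\,d\phi_t(x,y)(\xi,\eta)\big)\in K .$$
It is *symmetric* if it is invariant under the rotations fixing $v$. Its *fibers* are $K_x=\{\xi:(x,\xi)\in K\}$.

The following is the main result of this section.

**Theorem 2.** *Let $n=2$. Suppose that $K$ is symmetric and pursuit invariant, that $K_x$ is compact and contains $0$ for every $x\in U$, and that $K_v\ne\{0\}$. Then there is $c>0$ such that the convex hull of each $K_x$ is the disc of radius $c\,h(x)$ centered at $0$. Moreover, $w$ satisfies* (W).

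The proof is given in Appendix A.

## IV. Synchronization

A *network* consists of $N$ agents, weights $w_{ij}$, and a piecewise constant signal $\sigma$ selecting strongly connected digraphs. The signal has an average dwell time: for some $N_0,\tau_D>0$, it switches at most $N_0+T/\tau_D$ times in any interval of length $T$. With $\mathcal N_i$ denoting the neighbor set of agent $i$, the dynamics are
$$\dot\nu_i=\sum_{j\in\mathcal N_i(\sigma(t))}w_{ij}(\theta_{ij})\,\Pi(\nu_i)\nu_j,\qquad \theta_{ij}=\theta(\nu_i,\nu_j).\tag{4}$$
We write $\nu(t;a)$ for the solution starting at $a$. The heights $h_i=h(\nu_i)$ satisfy
$$\dot h_i=\sum_{j\in\mathcal N_i}w_{ij}\,(h_j-\cos\theta_{ij}\,h_i).\tag{5}$$
Hence $\min_ih_i$ is nondecreasing in $U^N$. Since $v$ is arbitrary, every closed cone of half-angle less than $\pi/2$ is positively invariant, with or without connectivity. In particular, solutions in $C_\alpha^N$ involve the weights only on $[0,2\alpha]$.

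**Theorem 3** ([1, Sec. V]). *For every network and every $a\in C_\alpha^N$, all $\nu_i(t;a)$ converge to a common unit vector $\nu^\star(a)$.*

For a fixed network, $\nu^\star$ is continuous. Indeed, a solution eventually enters any small cone around its limit, nearby solutions enter it too, and they remain there. We quantify this continuity as follows.

**Definition 3.** The *worst-case modulus* of a weight $w$ is
$$\Omega_w(\alpha,\delta)=\sup\ \theta\big(\nu^\star(a),\nu^\star(b)\big).$$
The supremum is over all networks with $w_{ij}=w$ for all $i,j$ (with any $N$, $N_0$, $\tau_D$), and all $a,b\in C_\alpha^N$ with $\Theta(a,b)\le\delta$. Both solutions use the same switching signal.

**Problem 1.** Find the smallest possible $\Omega_w$. Find also all weights for which $\Omega_w(\alpha,\delta)\to0$ as $\delta\to0$, for every $\alpha<\pi/2$.

### A. Complete synchronization in $\mathbb{SO}(3)$

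Let $\theta(R_i,R_j)$ be the rotation angle of $R_i^TR_j$. The closed loop of [1, Sec. IV-A] is
$$\dot R_i=\tfrac12R_i\sum_{j\in\mathcal N_i(\sigma(t))}w(\theta(R_i,R_j))\,(R_i^TR_j-R_j^TR_i).\tag{6}$$
For $0<\beta<\pi/2$, define $\hat\Omega_w(\beta,\delta)$ as in Definition 3, with the ball $\{\theta(I,R)\le\beta\}$ in place of $C_\alpha$.

Unit quaternions map this ball onto $C_{\beta/2}\subset\mathbb S^3$ and halve all distances. They turn (6) into (4) with weight $\tilde w(\varphi)=w(2\varphi)\cos\varphi$ for $\varphi\le\beta$. Extending $\tilde w$ to a weight in any way, we have
$$\hat\Omega_w(\beta,\delta)=2\,\Omega_{\tilde w}(\beta/2,\delta/2).\tag{7}$$

### B. Incomplete synchronization in $\mathbb{SO}(3)$

Under the law of [1, Sec. IV-B], the body directions to be aligned obey (4) with $n=2$ and unchanged weights. Definition 3 applies to them directly.

## V. Analysis

We first prove a lower bound for all weights and a matching upper bound under (W). We then show that any uniform continuity estimate produces a set to which Theorem 2 applies. For $0<\delta\le2\alpha$, put
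$$\Omega^\circ(\alpha,\delta)=2\arctan\frac{\sin(\delta/2)}{\cos\alpha}.$$

**Proposition 4.** *Every weight satisfies $\Omega_w\ge\Omega^\circ$.*

*Proof.* Take two agents that are neighbors of each other. The derivative of $\nu_1+\nu_2$ is $w(\theta_{12})(1-\cos\theta_{12})(\nu_1+\nu_2)$, so the limit is the midpoint of the initial arc. Let $v,e_1,e_2$ be orthonormal, let $r^2=\sin^2\alpha-\sin^2(\delta/2)$, and set
$$a_{1,2}=\cos\alpha\,v\pm re_1+\sin\tfrac\delta2\,e_2,\qquad b_{1,2}=\cos\alpha\,v\pm re_1-\sin\tfrac\delta2\,e_2 .$$
Then $a,b\in C_\alpha^2$ and $\Theta(a,b)=\delta$. The two limits are positive multiples of $\cos\alpha\,v\pm\sin(\delta/2)e_2$, and the angle between them is $\Omega^\circ(\alpha,\delta)$. ∎

Give $U$ the length element $|dx|/h(x)$. This is the hemisphere model of hyperbolic space. Its distance $\rho$ satisfies
$$\sinh\frac{\rho(x,x')}2=\frac{\sin(\theta(x,x')/2)}{\sqrt{h(x)h(x')}}.\tag{8}$$
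Each $C_\alpha$ is a hyperbolic ball centered at $v$, and is therefore $\rho$-convex.

**Proposition 5.** *Suppose that every $w_{ij}$ satisfies the inequalities* (W) *on $(0,2\alpha]$, and let $a,b\in C_\alpha^N$. Then $\max_i\rho(\nu_i(t;a),\nu_i(t;b))$ is nonincreasing in $t$. If $\Theta(a,b)\le\delta\le2\alpha$, then*
$$\Theta\big(\nu(t;a),\nu(t;b)\big)\le\Omega^\circ(\alpha,\delta)\qquad\text{for all }t\ge0 .$$

*Proof.* Condition (W) implies $|F'|\le w$. Hence (1) and the Cauchy–Schwarz inequality give
$$\langle\xi,df(x,y)(\xi,\eta)\rangle\le w(\theta)\big(|\xi||\eta|-\cos\theta\,|\xi|^2\big).\tag{9}$$
This also holds for $x=y$, where $df(\xi,\eta)=w(0)(\eta-\xi)$.

Join $a_i$ to $b_i$ by a $\rho$-geodesic of constant speed, parametrized by $s\in[0,1]$, and evolve these curves by (4). Let $\xi_i=\partial_s\nu_i$, and let $q_i=|\xi_i|^2/h_i^2$ be the squared hyperbolic speed. When we differentiate $q_i$, the cosine terms of (5) and (9) cancel, leaving
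$$\dot q_i\le2\sum_{j\in\mathcal N_i}w_{ij}\frac{h_j}{h_i}\big(\sqrt{q_iq_j}-q_i\big)\le\sum_{j\in\mathcal N_i}w_{ij}\frac{h_j}{h_i}(q_j-q_i).$$
Thus $\max_iq_i$ is nonincreasing, and each evolved curve has $\rho$-length at most $\max_j\rho(a_j,b_j)$. The argument can be restarted at any time, which proves the first claim.

Now let $x=\nu_i(t;a)$, $x'=\nu_i(t;b)$ and $\Delta=\theta(x,x')$. We have
$$\sqrt{h(x)h(x')}\le\tfrac12\langle v,x+x'\rangle\le\tfrac12|x+x'|=\cos(\Delta/2).$$
Using (8) at times $t$ and $0$, we obtain
$$\tan\frac\Delta2\le\sinh\frac{\rho(x,x')}2\le\frac{\sin(\delta/2)}{\cos\alpha}.\qquad∎$$

**Remark 6.** With $b=(v,\dots,v)$, the first claim reduces to the monotonicity of the Lyapunov function of [1]. The quantity $\cosh\rho-1=(1-\cos\theta)/(h(x)h(x'))$ is the function used in [10].

For the converse, it is convenient to let agents rest. A *schedule* is a finite system
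$$\dot\nu_i=\sum_{j\ne i}k_{ij}(t)f(\nu_i,\nu_j),\qquad 0\le t\le T,$$
whose gains $k_{ij}(t)$ are nonnegative integers that change finitely many times. No connectivity is required. The next result converts any transient separation in a schedule into a separation of limits in a network.

**Proposition 7.** *For every schedule, every agent $i$, and all $a,b\in C_\alpha^N$ with $\Theta(a,b)\le\delta$,*
$$\theta\big(\nu_i(T;a),\nu_i(T;b)\big)\le\Omega_w(\alpha,\delta).$$

*Proof.* Let $p=\nu_i(T;a)$, $p'=\nu_i(T;b)$ and $0<\epsilon<\pi/4$. Extend the schedule by letting agent $i$ rest while all others pursue it. At some time $T'$, all agents are within $\epsilon$ of $p$ in the first solution and within $\epsilon$ of $p'$ in the second.

Let $\bar k$ be the largest gain and let $m\in\mathbb N$. Replace each agent by a cluster of $m\bar k+1$ copies with the same initial state. At time $t\le T'/m$, give each member of cluster $j$ the following neighbors:

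- all other members of cluster $j$;
- the first $mk_{jl}(mt)+1$ members of cluster $l$, for every $l\ne j$.

Keep the last graph forever. All these graphs are strongly connected and there are finitely many switches. With weight $w$ on every edge, this is a network admitted in Definition 3.

By uniqueness of solutions, the members of each cluster remain equal. In the time variable $mt$, the clusters follow the extended schedule with gains $k_{jl}+1/m$. For large $m$, all agents are therefore within $2\epsilon$ of $p$, respectively $p'$, at time $T'/m$. Invariance of cones puts the limits within the same distance. Hence $\Omega_w(\alpha,\delta)\ge\theta(p,p')-4\epsilon$, and $\epsilon$ is arbitrary. ∎

**Proposition 8.** *Let $n=2$, and suppose that $\lim_{\delta\to0}\Omega_w(\alpha,\delta)=0$ for every $\alpha<\pi/2$. Then there is a set $K$ satisfying the hypotheses of Theorem 2.*

*Proof. Step 1: an invariant set over each cone.* Fix $\alpha\in[\pi/4,\pi/2)$. Start with the pairs $(x,x')\in C_\alpha^2$ such that $\theta(x,x')\le\delta$. Let $H_\delta\subset C_\alpha^2$ consist of all pairs obtained from them by finitely many operations
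$$(x,x'),\ (y,y')\ \longmapsto\ \big(\phi_t(x,y),\phi_t(x',y')\big),\qquad t\ge0.\tag{10}$$

Each element of $H_\delta$ is the pair of final positions of one agent in a schedule, run from two initial states in the cone at $\Theta$-distance at most $\delta$. This follows by induction. Run the schedules for $(x,x')$ and $(y,y')$ one after the other on disjoint sets of agents, and then let the first designated agent pursue the second for time $t$. Proposition 7 now gives
$$0<m_\delta:=\sup_{(x,x')\in H_\delta}|x'-x|\le\Omega_w(\alpha,\delta)\longrightarrow0 .$$

Consider the closures of the sets
$$\big\{\big(x,(x'-x)/m_\delta\big):(x,x')\in H_\delta\big\}\subset C_\alpha\times\{|\xi|\le1\}.$$
Along some sequence $\delta_k\to0$ they converge to a compact set $K^\alpha$. This set is symmetric, contains $C_\alpha\times\{0\}$, and contains a pair with $|\xi|=1$. Its vectors are tangent, because $|\langle x,x'-x\rangle|=|x'-x|^2/2\le m_\delta^2/2$.

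To check pursuit invariance, let $(x,\xi),(y,\eta)\in K^\alpha$ be the limits of rescaled pairs $(x_k,x_k'),(y_k,y_k')\in H_{\delta_k}$. Since $\phi_t$ is $C^1$ and $m_{\delta_k}\to0$,
$$\frac{\phi_t(x_k',y_k')-\phi_t(x_k,y_k)}{m_{\delta_k}}\longrightarrow d\phi_t(x,y)(\xi,\eta).$$
As $H_{\delta_k}$ is closed under (10), the set $K^\alpha$ is pursuit invariant.

*Step 2: a uniform bound at the center.* Take $(x,\xi)\in K^\alpha$ with $|\xi|=1$. If $x\ne v$, extend the arc from $x$ through $v$ by a further $\pi/4$, to a point $y\in C_\alpha$. Let $(x,\xi)$ pursue $(y,0)$ until it reaches $v$. By (2), the resulting vector in $K^\alpha_v$ has length at least
$$c_0=\min\Big\{\frac1{\sqrt2},\ \frac{F(\pi/4)}{\max_{[\pi/4,\,3\pi/4]}F}\Big\}>0 .$$
If $x=v$, then $\xi$ itself has this property. The constant $c_0$ does not depend on $\alpha$.

*Step 3: passage to the hemisphere.* Along some sequence $\alpha\to\pi/2$, the sets $K^\alpha$ converge in $\mathbb S^2\times\{|\xi|\le1\}$. Let $K$ be the part of the limit lying over $U$. It is symmetric, its fibers are compact and contain $0$, and $K_v$ contains a vector of length at least $c_0$. It is pursuit invariant by continuity of $\phi_t$ and $d\phi_t$ on $U\times U$. ∎

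We can now solve Problem 1.

**Theorem 9.** *Let $n\ge2$ and let $w$ be a weight.*

*i) For all $0<\delta\le2\alpha<\pi$,*
$$\Omega_w(\alpha,\delta)\ge2\arctan\frac{\sin(\delta/2)}{\cos\alpha}.$$

*ii) If $w$ satisfies* (W)*, equality holds for all such $\alpha$ and $\delta$.*

*iii) If $w$ does not satisfy* (W)*, there are $\alpha<\pi/2$ and $\Delta>0$ such that $\Omega_w(\alpha,\delta)\ge\Delta$ for every $\delta>0$.*

*Proof.* Parts i) and ii) follow from Propositions 4 and 5.

Suppose that the conclusion of iii) fails. Since $\Omega_w$ is nondecreasing in $\delta$, it then tends to zero with $\delta$ for every $\alpha$. A great 2-sphere through $v$ is invariant under (4), so the same holds for $n=2$. Proposition 8 and Theorem 2 now imply (W). ∎

**Remark 10.** The networks that establish iii) are those of Proposition 7, and each switches only finitely often. Multiplying all its weights by one small constant, and rescaling time, gives it any prescribed dwell time without changing its limits. We also note that the strict form of the upper inequality in (W) is the case $n=2$ of condition (iii) in [5, Algorithm 8]. There it is used as a sufficient condition for almost global consensus on fixed undirected graphs.

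We turn to complete synchronization.

**Theorem 11.** *Let $0<\beta<\pi/2$.*

*i) For every weight and all $0<\delta\le2\beta$,*
$$\hat\Omega_w(\beta,\delta)\ge4\arctan\frac{\sin(\delta/4)}{\cos(\beta/2)}.$$
*Equality holds if $F(\theta)/\sin(\theta/2)$ is nondecreasing and $F(\theta)/\tan(\theta/4)$ is nonincreasing on $(0,\pi)$. In that case $\hat\Omega_w(\beta,\delta)<\sqrt2\,\delta$.*

*ii) For the constant weight $w\equiv1$,*
$$\frac1{\cos\beta}-1\le\sup_{0<\delta\le2\beta}\frac{\hat\Omega_1(\beta,\delta)}{\delta}\le\frac1{\cos\beta}.$$

*Proof.* The speed associated with $\tilde w$ is $\tilde F(\varphi)=F(2\varphi)/2$. The two monotonicity conditions therefore give (W) for $\tilde w$ on $(0,\beta]$. Part i) follows from (7) and Propositions 4 and 5, since its right-hand side is at most $\delta/\cos(\beta/2)$. Part ii) is proved in Appendix B. ∎

## VI. Examples

On $\mathbb S^n$, the speeds $F=\sin\theta$, $F=\theta$ and $F=2\tan(\theta/2)$ satisfy (W), so all three have modulus $\Omega^\circ$. The weights $2-\cos\theta$ and $1-\cos\theta$ from [1, Sec. VI] violate the upper inequality in (W) on $(0,\pi/3)$ and $(0,\pi/2)$, respectively. The weight $1+\epsilon\cos\theta$ violates the lower inequality for every $\epsilon\in(0,1)$. Thus an arbitrarily small change of the constant weight can move it from case ii) to case iii) of Theorem 9.

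On $\mathbb{SO}(3)$, equality holds in Theorem 11 i) for $F=2\sin(\theta/2)$, $F=\theta$ and $F=4\tan(\theta/4)$. Up to constant factors, these laws feed back the quaternion vector part, the axis-angle vector and the modified Rodrigues parameters of the relative attitude. Their Lipschitz constants stay below $\sqrt2$, whereas that of the constant weight diverges as $\beta\to\pi/2$.

Theorem 9 iii) does not identify the cone in which uniform continuity fails. For weights like $1-\cos\theta$, an explicit construction works in every cone. Call $w$ *quadratic at zero* if $w(0)=0$ and $w'(\theta)/\theta\to2c$ as $\theta\to0$, for some $c>0$.

**Proposition 12.** *Let $w$ be quadratic at zero. There is a system $\dot\nu_i=\sum_jk_{ij}f(\nu_i,\nu_j)$ of 24 agents, with constant nonnegative integer gains and a distinguished agent $0$, having the following property. For every $\alpha$, there are an equilibrium $a\in C_\alpha^{24}$ and $\Delta>0$ such that every neighborhood of $a$ contains a state $b\in C_\alpha^{24}$ with $\theta(\nu_0(T;b),a_0)\ge\Delta$ for some $T$.*

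The proof is given in Appendix C. Together with Proposition 7, it shows that $\inf_{\delta>0}\Omega_w(\alpha,\delta)>0$ for every $\alpha$. The weight $\tilde w$ is also quadratic at zero, so by (7) the same holds in every ball of radius below $\pi/2$ in $\mathbb{SO}(3)$.

By repeating this construction at decreasing scales, we obtain a single network.

**Theorem 13.** *Let $n\ge2$ and $\tau>0$. Let $\mu:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\mu(\delta)\to0$ as $\delta\to0$. There is a network of 25 agents on $\mathbb S^n$ such that:*

*i) its signal alternates between two strongly connected graphs, with dwell time at least $\tau$;*

*ii) each weight is either a positive multiple of $1-\cos\theta$ or one fixed nondecreasing $C^\infty$ weight $w_0$ with $w_0(0)=0$;*

*iii) there are initial states $a^k\ne b^k$, both tending to $(v,\dots,v)$, with*
$$\theta\big(\nu^\star(a^k),\nu^\star(b^k)\big)\ge k\,\mu\big(\Theta(a^k,b^k)\big)\qquad\text{for all }k\ge1.$$

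*Proof. The graphs.* Let $w=1-\cos\theta$. Add a hub to the 24 agents of Proposition 12. In both graphs, the hub and each other agent are neighbors of one another, which gives strong connectivity. The hub assigns weight $w$ to agent $0$. All other edges to or from the hub have weight $w_0$, which is chosen last.

The graph $G_1$ also contains the edges of Proposition 12, with weights $k_{ij}w$. The graph $G_2$ instead makes agent $0$ a neighbor of every other agent. An edge of $G_2$ that is also in $G_1$ keeps its weight, and each new edge has weight $w$. If $w_0$ is replaced by zero, then under $G_1$ the 24 agents follow Proposition 12, and under $G_2$ agent $0$ rests while all others pursue it.

*Backward solutions.* We will have $\|w_0\|_{C^1}\le1$. For all such $w_0$, the two vector fields have a common Lipschitz constant on $C_{\pi/4}^{25}$ and vanish at $(v,\dots,v)$. Gronwall's inequality therefore gives a constant $\Lambda(T)\ge1$, independent of $w_0$ and of the signal, with the following property. If $\Lambda(T)r\le1/2$, then each state in $C_r^{25}$ is reached at time $T$ from an initial state in $C_{\Lambda(T)r}^{25}$, and this initial state is a $\Lambda(T)$-Lipschitz function of the final one.

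*The signal.* Put $T_1=0$ and $r_0=1$. Given $T_k$, let $\Lambda_k=\Lambda(T_k)$ and choose $0<r_k\le\min\{r_{k-1}/2,\ 1/(2k\Lambda_k)\}$. Apply Proposition 12 in $C_{r_k}$, and place the hub at $v$ in both states. This gives $\Delta_k>0$, states $a\ne b$ in $C_{r_k}^{25}$ and a time $T'$. We take $b$ so close to $a$ that $T'\ge\tau$, which continuous dependence ensures, and that
$$k\,\mu\big(\Lambda_k\Theta(a,b)\big)\le\Delta_k/3.\tag{11}$$

With $w_0$ replaced by zero, run $G_1$ for time $T'$. The two resulting positions $p,p'$ of agent $0$ are at least $\Delta_k$ apart. Then run $G_2$ for a time $T''\ge\tau$, long enough to bring all agents within $\Delta_k/6$ of $p$, respectively $p'$.

For any $w_0$, the two solutions stay in $C_{r_k}^{25}$. Hence there is $\epsilon_k>0$ such that they end within $\Delta_k/3$ of $p$ and $p'$ whenever $w_0\le\epsilon_k$ on $[0,2r_k]$. Use these two phases as the signal on $[T_k,T_{k+1})$, where $T_{k+1}=T_k+T'+T''$.

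*The weight $w_0$.* None of the preceding choices depends on $w_0$. Let $\chi_l$ be smooth and nondecreasing, equal to $0$ on $[0,2r_{l+1}]$ and to $1$ on $[2r_l,\pi]$. Set
$$w_0=\sum_{l\ge1}2^{-l}\min\{\epsilon_1,\dots,\epsilon_l,\ \|\chi_l\|_{C^l}^{-1}\}\,\chi_l .$$
This function is smooth and nondecreasing, vanishes only at zero, and satisfies $\|w_0\|_{C^1}\le1$. On $[0,2r_k]$ only the terms with $l\ge k$ contribute, so $w_0\le\epsilon_k$ there.

Finally, let $a^k,b^k\in C_{1/(2k)}^{25}$ be the initial states that reach the $k$-th pair $a,b$ at time $T_k$. Then $\Theta(a^k,b^k)\le\Lambda_k\Theta(a,b)$. By invariance of cones, their limits are at least $\Delta_k/3$ apart. Inequality (11) gives iii). ∎

## VII. Conclusions

For a common $C^1$ weight on $\mathbb S^n$, $n\ge2$, the convergence theorem of [1] admits a network-independent continuity estimate on all its cones exactly when (W) holds. In that case, two agents already realize the worst case. On $\mathbb{SO}(3)$ we found the optimal modulus and a family of laws attaining it. We did not characterize all weights with a uniform modulus there, because the rigidity argument needs a full hemisphere. That characterization, the critical cone angle for a general weight violating (W), and the corresponding problem for undirected graphs are left open.

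## Appendix A. Proof of Theorem 2

For $x\in U$ and a unit vector $u\in x^\perp$, define the support function
$$S(x,u)=\max_{\xi\in K_x}\langle u,\xi\rangle\ge0 .$$
A vector attaining this maximum is called a *maximizer* for $u$ at $x$. Note that $u\ne\pm v$, because $h(x)>0$.

*Step 1: dependence on $x$.* Fix a unit vector $u\ne\pm v$ and put $\kappa=\sqrt{1-\langle u,v\rangle^2}$. The set $U\cap u^\perp$ is an open half circle. It has a unit-speed parametrization $\gamma:(0,\pi)\to U$ with $h(\gamma(s))=\kappa\sin s$. Along it, $\xi^\parallel=\langle\xi,\gamma'\rangle$ and $\xi^\perp=\langle\xi,u\rangle u$. Let $g(s)=S(\gamma(s),u)$.

Take $s_1<s<s_2$, and let $\xi$ and $\eta$ be maximizers for $u$ at $\gamma(s_1)$ and $\gamma(s_2)$. Let the first pair pursue the second until it reaches $\gamma(s)$, and let $\zeta\in K_{\gamma(s)}$ be the resulting vector. By (2),
$$g(s)\ge\langle u,\zeta\rangle=\frac{\sin(s_2-s)}{\sin(s_2-s_1)}\,g(s_1)+\frac{\sin(s-s_1)}{\sin(s_2-s_1)}\,g(s_2).\tag{12}$$
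Both terms on the right are nonnegative. Dropping the second and letting $s_2\to\pi$ shows that $g(s)/\sin s$ is nondecreasing. Dropping the first and letting $s_1\to0$ shows that it is nonincreasing. Hence $g$ is a constant multiple of $\sin s$.

This has two consequences. First, equality holds in (12), so $\zeta$ is itself a maximizer. Second, $S(x,u)/h(x)$ depends only on $u$. By symmetry it depends only on $\langle u,v\rangle$, so that
$$S(x,u)=h(x)\,\psi(\langle u,v\rangle)\tag{13}$$
for some $\psi:(-1,1)\to[0,\infty)$.

*Step 2: $\psi$ is constant.* Given $0<r_0<1$, choose $x\in U$ and an orthonormal basis $e_1,e_2$ of $x^\perp$ with $\Pi(x)v=r_0e_1$. For $|r|<r_0$,
$$\psi(r)=\frac1{h(x)}\,S\Big(x,\ \frac r{r_0}e_1+\sqrt{1-r^2/r_0^2}\;e_2\Big).$$
The support function of a compact set is Lipschitz, so $\psi$ is locally Lipschitz on $(-1,1)$. It suffices to show that its derivative vanishes wherever it exists.

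Suppose that $\psi$ has derivative $\psi'$ at $\langle u,v\rangle$. Let $\xi$ be any maximizer for $u$ at $\gamma(s)$, and put $u_\tau=\cos\tau\,u+\sin\tau\,\gamma'(s)$. By (13), the function
$$\tau\longmapsto h(\gamma(s))\,\psi(\langle u_\tau,v\rangle)-\langle u_\tau,\xi\rangle$$
is nonnegative and vanishes at $\tau=0$. Its derivative there is therefore zero. Since $\langle\gamma'(s),v\rangle=\kappa\cos s$, this gives
$$\xi^\parallel=\kappa^2\psi'\sin s\cos s.\tag{14}$$

Now use the pursuit of Step 1 with $s_1=\pi/6$, $s=\pi/4$ and $s_2=\pi/3$. By (14), $\xi^\parallel=\eta^\parallel=\frac{\sqrt3}4\kappa^2\psi'$. By (2), $\zeta^\parallel$ has this same value. But $\zeta$ is a maximizer at $\gamma(\pi/4)$, so (14) also gives $\zeta^\parallel=\frac12\kappa^2\psi'$. Hence $\psi'=0$.

Thus $\psi$ equals a constant $c$, and $c>0$ because $K_v\ne\{0\}$. By (13), the convex hull of $K_x$ is the disc of radius $c\,h(x)$. The only possible maximizer for $u$ is $c\,h(x)u$, so $K_x$ contains the whole boundary circle.

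*Step 3: condition* (W). Let $\gamma$ be a half circle through $v$, so that $\kappa=1$. Fix $\theta\in(0,\pi)$ and $s\in(0,\pi-\theta)$. Let
$$\big(\gamma(s),\ c\sin s\;\gamma'(s)\big)\quad\text{pursue}\quad\big(\gamma(s+\theta),\ c\sin(s+\theta)\,\gamma'(s+\theta)\big).$$
Both pairs belong to $K$. The resulting pair $(z(t),\zeta(t))$ therefore satisfies $\zeta^\parallel(t)\le c\,h(z(t))$, with equality at $t=0$. The point $z$ starts with speed $F(\theta)$. Comparing derivatives at $t=0$ by means of (3), we obtain
$$F'(\theta)\big(\sin(s+\theta)-\sin s\big)\le F(\theta)\cos s .$$
Letting $s\to0$ gives $F'(\theta)\le w(\theta)$. Letting $s\to\pi-\theta$ gives $F'(\theta)\ge w(\theta)\cos\theta$. ∎

## Appendix B. Proof of Theorem 11 ii)

*Lower bound.* For $\beta\le\pi/4$, the bound follows from part i), which shows that the supremum exceeds $1$. Let $\beta>\pi/4$, and work with quaternions, so that $\tilde F(\varphi)=\frac12\sin2\varphi$.

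Place two agents at opposite ends of a diameter of $C_{\beta/2}$. Let one pursue the other for the time needed to reduce their distance from $\beta$ to $\pi/4$. Perturb both initial positions inward, with $\xi^\parallel=1$ and $\eta^\parallel=-1$. By (2),
$$\zeta^\parallel=\frac2{\sin2\beta}-1\ge\frac1{\cos\beta}-1 .$$
Proposition 7 and (7) give $\hat\Omega_1(\beta,\delta)\ge\zeta^\parallel\delta+o(\delta)$ as $\delta\to0$.

*Upper bound.* Join corresponding initial attitudes by geodesics parametrized by $s\in[0,1]$. They lie in the ball of radius $\beta$ and have speed at most $\delta$. Evolve them by (6), and define
$$X_i=R_i^T\partial_sR_i,\qquad P_i=\tfrac12(R_i+R_i^T),\qquad W=W_{ij}=R_i^TR_j .$$
The matrix $X_i$ is skew-symmetric, and its operator norm is the speed of the $i$-th curve. Also, $\cos\beta\,I\preceq P_i\preceq I$.

From $\dot R_i=\frac12\sum_j(R_j-R_iR_j^TR_i)$, with sums over the neighbors of $i$, we obtain
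$$\dot X_i=\tfrac12\sum_j\big(WX_j+X_jW^T-WX_i-X_iW^T\big),$$
$$\dot P_i=\tfrac12\sum_j\big(P_j+WP_jW^T-WP_i-P_iW^T\big).$$
The second formula uses the identity $2(WP_jW^T-WP_i-P_iW^T)=-R_iR_j^TR_i-R_i^TR_jR_i^T$.

Let $\lambda=\delta/\cos\beta$, and consider the Hermitian matrices $Z_i=\lambda P_i+\mathrm iX_i$. They are positive semidefinite at $t=0$. With $A_i=\frac12\sum_jW_{ij}$, they satisfy
$$\dot Z_i=-A_iZ_i-Z_iA_i^T+\Phi_i(Z),$$
$$\Phi_i(Z)=\tfrac14\sum_j\big[(I+W)Z_j(I+W)^T+(I-W)\overline{Z_j}(I-W)^T\big].$$
The real-linear map $\Phi_i$ sends tuples of positive semidefinite matrices to positive semidefinite matrices. If $\Gamma_i(t,t')$ is the transition matrix of $-A_i$, then
$$Z_i(t)=\Gamma_i(t,0)Z_i(0)\Gamma_i(t,0)^T+\int_0^t\Gamma_i(t,t')\,\Phi_i(Z(t'))\,\Gamma_i(t,t')^T\,dt'.$$
The Picard iterates of this linear equation, started from zero, are all positive semidefinite. Hence $Z_i(t)\succeq0$, and so $\mathrm iX_i\succeq-\lambda I$. The spectrum of $\mathrm iX_i$ is symmetric about zero, which gives $\|X_i\|\le\lambda$. Every evolved curve thus has length at most $\delta/\cos\beta$, and the bound follows as $t\to\infty$. ∎

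## Appendix C. Proof of Proposition 12

*A planar system.* On $\mathbb C$, let $g(z)=|z|^2z$, so that $dg(z)\xi=2|z|^2\xi+z^2\bar\xi$. Take twelve moving agents $z_j$ and twelve resting agents $y_j$, indexed by $j\in\mathbb Z_{12}$, with
$$\dot z_j=2g(z_{j+2}-z_j)+g(z_{j+5}-z_j)+M^{-1}g(y_j-z_j).\tag{15}$$
Here $M$ is a positive integer. Let $\omega=e^{\mathrm i\pi/6}$. At $z_j=\omega^j$, the first two terms sum to $\omega^jG$, where $G=2g(\omega^2-1)+g(\omega^5-1)$. The number $G$ has negative real part, so it is nonzero.

Define $\ell$ by $g(\ell)=-MG$, and put $y_j=\omega^j(1+\ell)$. This makes the regular dodecagon an equilibrium. The contribution of the last term of (15) to the Jacobian with respect to $z$ has norm $3|\ell|^2/M=O(M^{-1/3})$.

Consider the Jacobian of the first two terms. Using $(\omega^l-1)^2=-\omega^l|\omega^l-1|^2$, one finds that it preserves the real plane of perturbations $\xi_j=(-\omega)^jp$, $p\in\mathbb C$. On this plane it acts by
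$$p\longmapsto E_2(2p+\bar p)+E_5(2p-\bar p),$$
where
$$E_2=2|\omega^2-1|^2(\omega^2-1)=-1+\mathrm i\sqrt3,$$
$$E_5=|\omega^5-1|^2(-\omega^5-1)=-\tfrac12-\tfrac{\mathrm i}2(2+\sqrt3).$$
The determinant of this real-linear map is
$$4|E_2+E_5|^2-|E_2-E_5|^2=4(4-\sqrt3)-(8+3\sqrt3)=8-7\sqrt3<0 .$$
It therefore has a positive eigenvalue. Fix $M$ so large that the full Jacobian of (15) with respect to $z$ has an eigenvalue with positive real part.

*Transfer to the sphere.* Use the same edges, with integer gains $2M$, $M$ and $1$, on a great 2-sphere through $v$. Identify its tangent plane at $v$ with $\mathbb C$, and define
$$\chi_\epsilon(z)=\sqrt{1-\epsilon^2|z|^2}\;v+\epsilon z,\qquad g_\epsilon(z,y)=\frac{\Pi(v)f(\chi_\epsilon(z),\chi_\epsilon(y))}{c\,\epsilon^3}.$$
In the chart $\chi_\epsilon$, and after a constant rescaling of time, the spherical system is (15) with $g_\epsilon(z,y)$ in place of $g(y-z)$.

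As $\epsilon\to0$, the following limits hold in $C^1$ on compact subsets of $\{z\ne y\}$ and of $\{r>0\}$:
$$\frac{\theta(\chi_\epsilon(z),\chi_\epsilon(y))}{\epsilon}\to|y-z|,\qquad \frac{\Pi(v)\Pi(\chi_\epsilon(z))\chi_\epsilon(y)}{\epsilon}\to y-z,\qquad\frac{w(\epsilon r)}{c\,\epsilon^2}\to r^2 .$$
Consequently $g_\epsilon(z,y)\to g(y-z)$ in the same sense.

Keep $z_j=\omega^j$. Since $dg(\ell)$ is invertible, for small $\epsilon$ we can move $y_0$ by $o(1)$ so that $z_0$ is exactly at rest. Setting $y_j=\omega^jy_0$ gives, by rotational symmetry, an equilibrium $a$ of the spherical system. Its Jacobian in the moving agents converges to that of (15). For small $\epsilon$, this Jacobian has an eigenvalue with positive real part, and $a$ lies in the interior of $C_\alpha^{24}$.

An equilibrium of a $C^1$ system whose Jacobian has such an eigenvalue is unstable [14, Thm. 4.7]. Hence there is $\Delta>0$ such that, from states arbitrarily close to $a$, some moving agent reaches distance at least $\Delta$ from its equilibrium position. A rotation about $v$ through a multiple of $\pi/6$, combined with a cyclic relabeling, preserves both the system and $a$. We may therefore take this agent to be $z_0$, which is the distinguished agent $0$. ∎
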